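# A Short Proof of a Logarithmic Approximation for Packing Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Packing Interdiction* each variable of a packing LP has a deletion cost, and the task is to delete variables, within a budget, so that the optimum of the remaining LP is as small as possible. Dinitz and Gupta gave an $O(\log q\cdot\min\{q,\log k\})$-approximation for matrices with at most $k$ nonzeros per row and $q$ nonzeros per column. We give a short, self-contained proof of their theorem, which also improves the ratio to $O(\log q)$. The algorithm guesses one number, solves a linear program, doubles the solution, and completes it greedily. The same algorithm is a 9-approximation for weighted matching interdiction with edge deletions.

## 1 Introduction

An *interdiction* problem asks how much damage an adversary with a limited budget can do to an optimization problem. Well-known examples are deleting edges of a graph to reduce its maximum flow [1,2] or the weight of its maximum matching [3]. For the second of these, *matching interdiction*, Zenklusen [3] gave a 4-approximation when all edges have unit weight.

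To handle arbitrary weights, Dinitz and Gupta [4] introduced *Packing Interdiction*, where the adversary deletes variables of a packing LP. In $(k,q)$-Packing Interdiction, every constraint involves at most $k$ variables and every variable occurs in at most $q$ constraints. Their main theorem is a polynomial-time $O(\log q\cdot\min\{q,\log k\})$-approximation for this problem. (As usual, logarithms inside $O(\cdot)$ are taken to be at least 1.) We prove it in the following stronger form.

**Theorem 1.** *For all $k,q\ge1$, $(k,q)$-Packing Interdiction has a deterministic polynomial-time approximation algorithm with ratio $12+8\ln(4q)$.*

Like the theorem of [4], this gives a constant factor for matchings. The proof yields a small explicit constant.

**Corollary 1.** *Matching interdiction by edge deletions, with arbitrary nonnegative weights and costs, has a deterministic polynomial-time 9-approximation algorithm.*

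Following [4], we work with the dual problem, *Partial Covering*. Here we must solve a covering LP, but may first discard constraints whose total cost is within the budget. The prefix $(k,q)$ again bounds the number of nonzeros per row and per column. Duality exchanges $k$ and $q$, so Theorem 1 is equivalent to the next statement.

**Theorem 2.** *For all $k,q\ge 1$, $(k,q)$-Partial Covering has a deterministic polynomial-time approximation algorithm with ratio $12+8\ln(4k)$.*

The proof in [4] first reduces Partial Covering to a partial fractional set cover problem. It then passes to a prize-collecting problem by adapting the Lagrangian framework of Könemann, Parekh, and Segev [5], a step whose proof is deferred there to a full version. Finally it uses two Lagrangian multiplier preserving algorithms, one greedy and one primal-dual, to obtain the two terms of the minimum. We know of no other earlier proof of the general theorem. Weninger [6] recently gave an FPTAS for the special case of fractional knapsack with a fixed number of capacity constraints.

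Our proof needs neither the Lagrangian framework nor the two prize-collecting algorithms. Those algorithms build an *integral* set cover, which is the source of the second factor in the ratio. But Partial Covering only asks for a fractional vector. Doubling an LP solution therefore takes care of all constraints that it covers at least halfway, with no rounding. Of the remaining constraints we need less than half, measured by cost, and greedy selection obtains these with only a constant loss.

The ingredients have close precedents. Our relaxation is a version of the level-by-level formulation of [4, Section 3.1]. Our Lemma 1 is a compact form of the estimate in [4, Lemma 2], combined with that paper's idea of ignoring expensive sets. Splitting the elements at coverage $1/2$ is due to Inamdar and Varadarajan [7], and finishing greedily is due to Chekuri, Quanrud, and Zhang [8], both for integral partial set cover. Our contribution is to observe that their scheme applies here with its set cover step omitted, and to give short direct proofs. The only results we use without proof are LP duality and the polynomial-time solvability of LPs.

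## 2 The Packing and Covering Problems

Both problems are specified by a matrix $A=(a_{ji})\in\mathbb Q^{m\times n}$, vectors $b\in\mathbb Q^n$ and $c,r\in\mathbb Q^m$, and a budget $B$, all nonnegative. For $R\subseteq[m]$ write $r(R)=\sum_{j\in R}r_j$. Packing Interdiction, with constraint matrix $A^\intercal$, asks for a set $R$ with $r(R)\le B$ that minimizes

$$\Phi(R)=\max\{c^\intercal u \mid A^\intercal u\le b,\ u\ge0,\ u_j=0\ \ \forall j\in R\}.$$

Since $A$ is nonnegative, forcing $u_j=0$ has the same effect as setting $c_j=0$. Partial Covering, with constraint matrix $A$, asks for a set $R$ with $r(R)\le B$ that minimizes

$$\Psi(R)=\min\{b^\intercal x\mid x\ge0,\ (Ax)_j\ge c_j\ \ \forall j\notin R\}.$$

### 2.1 Relating the Two Problems

The two LPs are dual and the first is always feasible. Hence $\Phi(R)=\Psi(R)$ for every $R$, where both sides may be $+\infty$. The columns of $A^\intercal$ are the rows of $A$, so Theorem 2 implies Theorem 1.

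From now on every row of $A$ has at most $k$ nonzeros, and $OPT$ denotes the optimal value. We assume $OPT<\infty$, since otherwise $R=\emptyset$ is optimal.

### 2.2 Normalizing the Instance

Row $j$ can be satisfied for free if $c_j=0$, or if $a_{ji}>0$ for some column with $b_i=0$. Delete all such rows, and then all columns with $b_i=0$. Replacing each remaining $a_{ji}$ by $a_{ji}/(c_jb_i)$, we may assume that $b$ and $c$ are all-ones vectors. This gives an equivalent instance and creates no new nonzeros.

A vector $x\ge0$ now has *price* $|x|=\sum_i x_i$, and it *covers* row $j$ if $(Ax)_j\ge1$. A *solution* is a pair $(R,x)$ such that $r(R)\le B$ and $x$ covers every row outside $R$. For any solution $\Psi(R)\le|x|$, and $OPT$ is the least price of a solution.

## 3 An Algorithm for Partial Covering

We define a linear program, show that its value is $O(\log k)\cdot OPT$, and then turn its optimum into a solution at a constant loss.

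### 3.1 A Linear Program

Let $\chi_i$ be the $i$-th unit vector. For each nonzero entry $a_{ji}$, call $\chi_i/a_{ji}$ a *spike* of column $i$. It is the cheapest way to cover row $j$ using column $i$ alone. Let $S_v$ be the set of all rows covered by the spike $v$, and for $T\ge0$ let $V_T$ be the set of spikes of price at most $T$. Consider

$$
\begin{aligned}
\min\quad&\sum_{v\in V_T}|v|\,y_v\\
\text{s.t.}\quad&\sum_{v\in V_T:\,j\in S_v}y_v\ \ge\ 1-z_j\qquad\forall j\in[m]\\
&\sum_{j\in[m]} r_jz_j\le B,\qquad y,z\ge0 .
\end{aligned}
\tag{$LP_T$}
$$

**Lemma 1.** *For $T=4\,OPT$, the program $LP_T$ has a feasible point of value at most $2(1+\ln(4k))\,OPT$.*

*Proof.* Let $(R^*,x)$ be an optimal solution and let $z$ be the indicator vector of $R^*$, so the budget constraint holds. Draw $U$ uniformly from $(0,1]$ and put $\lambda=\min\{1/U,\,4k\}$. Then

$$\mathbb E[\lambda]=1+\int_{1/(4k)}^1\frac{du}{u}=1+\ln(4k).$$

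In each column $i$, select the most expensive spike in $V_T$ of price at most $\lambda x_i$, if there is one. Set $y_v=2\Pr[v\text{ is selected}]$. The selected spikes have total price at most $\lambda|x|$, so the value of $(y,z)$ is at most $2\,\mathbb E[\lambda]\,OPT$.

It remains to check the constraint of a row $j\notin R^*$. We have $\sum_i a_{ji}x_i\ge1$, and in particular $T=4|x|>0$. Call column $i$ *good* if

$$a_{ji}\ge 1/T\qquad\text{and}\qquad a_{ji}x_i\ge 1/(4k).$$

The columns failing the first condition contribute at most $|x|/T=1/4$ to the sum. Those failing the second also contribute at most $1/4$, because the row has at most $k$ nonzeros. So the good columns contribute at least $1/2$.

If $i$ is good and $U\le a_{ji}x_i$, then the spike $\chi_i/a_{ji}$ lies in $V_T$ and has price at most $\lambda x_i$. The spike selected in column $i$ is then at least as large, so it covers $j$. Therefore

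$$\sum_{v\in V_T:\,j\in S_v}y_v\ \ge\ 2\sum_{i\text{ good}}\min\{1,\,a_{ji}x_i\}\ \ge\ 1. \qquad\square$$

### 3.2 Doubling and Greedy Completion

Given a feasible point $(y,z)$ of $LP_T$, run the following procedure.

1. Set $x=2\sum_v y_v\,v$ and $R=R_0:=\{j\mid z_j>1/2\}$.
2. While $r(R)>B$, choose $v\in V_T$ maximizing $r(S_v\cap R)/|v|$, add $v$ to $x$, and remove the rows of $S_v$ from $R$.

**Lemma 2.** *If $(y,z)$ has value $L$, the procedure stops after at most $m$ iterations with a solution of price at most $4L+T$.*

*Proof.* After Step 1 we have $|x|=2L$, and each row $j\notin R_0$ satisfies

$$(Ax)_j\ \ge\ 2\sum_{v:\,j\in S_v}y_v\ \ge\ 2(1-z_j)\ \ge\ 1 .$$

Step 2 removes a row from $R$ only when it adds a spike covering that row. So $x$ always covers all rows outside $R$.

Let $D=r(R_0)-B$. If $D\le0$ we are done. Otherwise consider the start of any iteration, and let $d=r(R_0\setminus R)$ be the progress so far. Then $r(R)=B+D-d$, and so $d<D$. Every row of $R_0\setminus R$ has $z_j>1/2$, so the budget constraint gives $\sum_{j\in R}r_jz_j\le B-d/2$. Hence

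$$\sum_v y_v\,r(S_v\cap R)\ \ge\ \sum_{j\in R}r_j(1-z_j)\ \ge\ (B+D-d)-(B-d/2)\ >\ D/2 .$$

In particular $y\ne0$, so $L=\sum_v y_v|v|$ is positive. By averaging, the chosen spike satisfies

$$r(S_v\cap R)\ \ge\ \frac{D}{2L}\,|v| .$$

Thus every iteration removes a row from $R$. The iterations before the last make total progress less than $D$, so their spikes have total price less than $2L$. The last spike has price at most $T$. $\square$

### 3.3 Completing the Proofs

The algorithm tries every $T$ in $\{0\}\cup\{1/a_{ji}\mid a_{ji}>0\}$. Whenever $LP_T$ is feasible, it computes an optimal point and applies the procedure of Section 3.2. It returns the cheapest solution found. There are at most $mn$ spikes and $mn+1$ values of $T$, so it runs in polynomial time. It is deterministic, as randomness appears only in the analysis.

*Proof of Theorems 1 and 2.* Let $T$ be the largest value tried that is at most $4\,OPT$. Then $V_T=V_{4\,OPT}$, so by Lemma 1 the program $LP_T$ is feasible, with optimal value $L\le2(1+\ln(4k))\,OPT$. By Lemma 2, the returned solution $(R,x)$ satisfies

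$$\Psi(R)\ \le\ |x|\ \le\ 4L+T\ \le\ \bigl(12+8\ln(4k)\bigr)\,OPT .$$

This proves Theorem 2, and Theorem 1 follows by Section 2.1. $\square$

*Proof of Corollary 1.* Let $G$ have edge weights $w$ and deletion costs $r$, and ignore edges of weight zero. Run the algorithm on the instance with a column for each vertex and the constraint $(x_s+x_t)/w_e\ge1$ for each edge $e=st$. The spikes are the vectors $w_e\chi_s$, where $s$ is an endpoint of $e$.

Let $R^*$ be an optimal set of edges to delete, and let $W$ be the maximum weight of a matching in $G\setminus R^*$. Build a matching $M$ in $G\setminus R^*$ greedily, in order of decreasing weight. Every edge outside $R^*$ shares an endpoint with an edge of $M$ that is at least as heavy, possibly itself. It is therefore covered by one of the spikes $w_e\chi_s$ with $s\in e\in M$.

Let $T\le W$ be the largest weight in $M$, or $0$ if $M$ is empty. The indicator vectors of these spikes and of $R^*$ form a feasible point of $LP_T$ of value $2w(M)\le 2W$. By Lemma 2 the returned solution $(R,x)$ has $|x|\le9W$. Since $w_{st}\le x_s+x_t$ for every edge $st\notin R$, every matching in $G\setminus R$ weighs at most $|x|\le 9W$. $\square$

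## References

1. Phillips, C.A.: The network inhibition problem. In: STOC 1993, pp. 776–785 (1993)
2. Wood, R.K.: Deterministic network interdiction. Mathematical and Computer Modelling 17, 1–18 (1993)
3. Zenklusen, R.: Matching interdiction. Discrete Appl. Math. 158, 1676–1690 (2010)
4. Dinitz, M., Gupta, A.: Packing interdiction and partial covering problems. In: IPCO 2013. LNCS, vol. 7801, pp. 157–168. Springer (2013)
5. Könemann, J., Parekh, O., Segev, D.: A unified approach to approximating partial covering problems. Algorithmica 59, 489–509 (2011)
6. Weninger, N.: A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877 (2026)
7. Inamdar, T., Varadarajan, K.: On partial covering for geometric set systems. In: SoCG 2018. arXiv:1711.04882
8. Chekuri, C., Quanrud, K., Zhang, Z.: On approximating partial set cover and generalizations. arXiv:1907.04413 (2019)
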